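# Maximal Resilience of Linear Classification: A Short Proof by Indistinguishable Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers in cyber-physical systems (CPS) are often trained on data that an attacker can partly rewrite. Park, Weimer, and Lee showed that 0-1 loss linear classification with a majority constraint is maximally resilient to such attacks. It survives whenever fewer than half of the examples in each class are altered, and no admissible loss does better. Their proof compares optimal risks in cases determined by the tail of the loss. We give a proof in which the loss plays no role. One tampered dataset has two possible origins, and every linear classifier misclassifies an entire class of one of them. The argument takes a few lines and applies to every algorithm that outputs a linear classifier. The same three points also give the exact worst-case error of the majority algorithm without any enumeration of classifiers.

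## 1 Introduction

Vehicles, buildings, and medical devices increasingly act on classifiers learned from their own sensor logs. An attacker who controls some sensors therefore controls part of the training data. A designer needs to know how large that part can be before the classifier stops recognizing a whole class, such as abnormal heartbeats.

Park, Weimer, and Lee [8] answered this question for linear classification: the threshold is one half of either class. Their main result (Theorems 1–3 of [8]) says that a majority-constrained algorithm is resilient below this threshold. At or above it, both that algorithm and empirical risk minimization with any admissible loss can be defeated.

Most of the work lies in the second statement. The proof in [8] fixes the clean data and then works out which classifier the algorithm prefers after the attack. This depends on the loss, and leads to infima, limits, and a case distinction.

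We fix the *tampered* data first. Put the negative examples at a point, with half of the positive examples on its left and half on its right. A linear classifier must be wrong at one of these three locations. Each location could have held an entire class before the attack, so there is no need to find out which mistake the algorithm makes.

This note contributes:

- (i) a short proof of the maximal resilience theorem, extended to all algorithms with linear output;
- (ii) a proof without enumeration of the tight resilience bound (Theorem 4 of [8]), with a rounding correction for even class sizes;
- (iii) short proofs of the accompanying results on convex and 0-1 losses.

Section 2 discusses earlier work, and Sections 3 and 4 give the model and the problem. Section 5 presents the attacks and Section 6 the guarantees. Section 7 gives an example and compares the proofs, and Section 8 concludes. Complete proofs are in the appendix. The main theorem needs only Lemma 1 and Sections A.2.1–A.2.2.

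## 2 Related Work

We trace the ideas used here to CPS security (Section 2.1) and to learning theory (Section 2.2).

### 2.1 CPS Security

The closest work is [8], which contains the only earlier proof of the theorem that we know. The model, the majority algorithm, and the use of three collinear points all come from there. Our upper bounds are their arguments restated as counting, and our tightness example simplifies theirs.

In secure state estimation, Fawzi, Tabuada, and Diggavi [5] show that attacks on half of the sensors cannot be corrected. They do so by giving two explanations of the same measurements.

### 2.2 Learning with Errors

Arguments with two explanations are classical. Kearns and Li [7] use one for malicious errors, and Bshouty, Eiron, and Kushilevitz [3] use one for nasty noise. Blanc [2] gives a recent account and determines the optimal error for randomized hypotheses. The same reasoning underlies the limit of one half on breakdown points in robust statistics [4]; see [6] for breakdown points of robust support vector machines (SVMs). Our observation is that this principle, applied to the three points of [8], removes the analysis of the loss entirely.

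For convex losses we borrow the link between equal class means and degenerate solutions from Bennett and Mangasarian [1]. Rifkin, Pontil, and Verri [9] showed that one added point can make an SVM degenerate.

None of these results is assumed in our proofs.

## 3 Setup for Resilient Classification

This section recalls the model of [8]: the learner (Section 3.1), the attacker (Section 3.2), and the metric (Section 3.3).

### 3.1 Binary Linear Classification

A dataset $D$ is a list of pairs $(x,y)\in\mathbb R^p\times\{+1,-1\}$, where $p\ge1$ and repetitions are allowed. Its positive and negative classes $D^+$ and $D^-$ have fixed sizes $N=(N^+,N^-)$, both at least one.

The set $\mathcal L$ of linear classifiers consists of the functions $h(x)=\langle a,x\rangle+b$. A classifier *errs* on $(x,y)$ if $\operatorname{sign}h(x)\ne y$. The value of $\operatorname{sign}0$ may be fixed as any of $-1,0,+1$. We write $E(h|D)$ for the number of errors of $h$ on $D$. We say that $h$ *loses a class* of $D$ if it errs on all of $D^+$ or on all of $D^-$.

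A *linear classification algorithm* is any map $P$ from datasets to subsets of $\mathcal L$, its possible outputs. For example, $P_{\mathcal L,\ell}$ returns the minimizers of
$$\sum_{(x,y)\in D}\phi(yh(x)),$$
where $\phi$ represents the loss $\ell$. The losses admitted in [8] have $\phi$ non-negative and non-increasing, $\phi(0)=1$, and $c=\lim_{t\to\infty}\phi(t)<1$. The 0-1 loss algorithm $P_{\mathcal L,\ell_{01}}$ returns the minimizers of $E(h|D)$.

### 3.2 Attacker Capabilities

The attacker has an integer budget $\alpha=(\alpha^+,\alpha^-)$ with $0\le\alpha^\pm\le N^\pm$.

**Definition 1 (bounded feature attack).** A dataset $D_\alpha$ is an *$\alpha$-attack* on $D$ if it results from changing the feature vectors of at most $\alpha^+$ positive pairs and at most $\alpha^-$ negative pairs. The other pairs are *untouched*.

As in [8], the clean dataset is *separable*: some $h^*\in\mathcal L$ has $yh^*(x)>0$ for all $(x,y)\in D$.

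### 3.3 Resilience Metric

An algorithm is trained on the tampered data and judged on the clean data.

**Definition 2 (resilience metric).**
$$V(P|N,\alpha)=\max_{D,\;D_\alpha,\;h\in P(D_\alpha)}\ \max\left(\frac{E(h|D^+)}{N^+},\frac{E(h|D^-)}{N^-}\right),$$
where $D$ is separable and $D_\alpha$ is an $\alpha$-attack on $D$. If some such $D_\alpha$ leaves $P$ without an output, we set $V=1$.

Thus ties favor the attacker and infeasibility counts as failure. Both conventions appear in the formal statement of Theorem 3 in the appendix of [8].

## 4 Problem Formulation

An algorithm is *resilient* at $\alpha$ if $V(P|N,\alpha)<1$, and *perfectly attackable* at $\alpha$ otherwise. It is *maximally resilient* if it is resilient at every budget at which some linear classification algorithm is resilient. This is stronger than the notion in [8], where the only competitors are the algorithms $P_{\mathcal L,\ell}$ and the majority algorithm.

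**Problem.** Given $N$, determine the budgets at which resilience is possible, and find one algorithm that is resilient at all of them without knowing $\alpha$.

The answer is expressed through the set
$$\bar{\mathcal B}=\{\alpha:\ \alpha^+\ge N^+/2\ \text{ or }\ \alpha^-\ge N^-/2\}.$$

## 5 Limits of Linear Classification

We first give an attack on all algorithms. We then show that smaller budgets suffice against convex losses (Section 5.1) and the 0-1 loss (Section 5.2).

**Theorem 1.** *For every $\alpha\in\bar{\mathcal B}$ there are separable datasets $D_1,D_2$ with a common $\alpha$-attack $D_\alpha$, such that every $h\in\mathcal L$ loses a class of $D_1$ or of $D_2$. Hence every linear classification algorithm is perfectly attackable at $\alpha$.*

*Proof sketch.* Split one class evenly between two points on opposite sides of the other class. Either point could be its original location. The full proof is in Section A.2.1. ∎

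Because the theorem concerns every $h\in\mathcal L$, it covers exact, approximate, and regularized minimizers under any tie-breaking rule. It also covers any linear fallback used when no minimizer exists.

### 5.1 Convex Loss Linear Classification

Against a convex loss, one altered example is enough. This is Proposition 1 of [8].

**Proposition 1.** *Let $\ell$ be an admissible convex loss. If $\alpha\ne(0,0)$, some $\alpha$-attack on a separable dataset has a constant classifier among its minimizers, so $P_{\mathcal L,\ell}$ is perfectly attackable. If $\alpha=(0,0)$, every minimizer is error-free.*

*Proof sketch.* Make the two class means equal and apply Jensen's inequality. The full proof is in Section A.2.4. ∎

### 5.2 0-1 Loss Linear Classification

The 0-1 loss fails exactly when the total budget reaches the number of examples that must stay untouched in one class.

**Proposition 2.** *$P_{\mathcal L,\ell_{01}}$ is perfectly attackable at $\alpha$ if and only if*
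$$\alpha^++\alpha^-\ \ge\ \min(N^+-\alpha^+,\ N^--\alpha^-).\tag{1}$$

*Proof sketch.* Under (1), the attacker can make it optimal to give up the untouched part of one class. The full proof is in Section A.2.5. ∎

Proposition 2 of [8] gives the sufficient conditions $\alpha\in\bar{\mathcal B}$ and $\alpha^++\alpha^-\ge\min(N^+,N^-)$. Each of them implies (1).

## 6 Resilient Linear Classification

On input $D_\alpha$, the majority algorithm $P_{\mathcal M,\ell_{01}}$ of [8] minimizes $E(h|D_\alpha)$ over
$$\mathcal M=\{h\in\mathcal L:\ E(h|D_\alpha^+)<N^+/2\ \text{ and }\ E(h|D_\alpha^-)<N^-/2\}.$$
The objective takes finitely many values, so there is an output whenever $\mathcal M\ne\emptyset$. We determine when this algorithm is resilient, and then how large its error can be.

### 6.1 Resilience of the Majority Algorithm

The limit in Theorem 1 is attained.

**Theorem 2 (main theorem).** *$P_{\mathcal M,\ell_{01}}$ is resilient at $\alpha$ if and only if $\alpha\notin\bar{\mathcal B}$, and it is maximally resilient.*

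*Proof sketch.* Outside $\bar{\mathcal B}$, the untouched pairs and the correctly classified pairs are both majorities of each class, so they overlap. Inside $\bar{\mathcal B}$, apply Theorem 1. The full proof is in Section A.2.2. ∎

Theorems 1 and 2 together contain Theorems 1–3 of [8].

### 6.2 Robustness of the Majority Algorithm

Let $m^\pm=\lfloor(N^\pm-1)/2\rfloor$, the number of errors that $\mathcal M$ allows in each class.

**Theorem 3.** *For $\alpha\notin\bar{\mathcal B}$,*
$$V(P_{\mathcal M,\ell_{01}}|N,\alpha)\ \le\ \max_{s\in\{+,-\}}\frac{\alpha^s+\min(\alpha^++\alpha^-,\ m^s)}{N^s},\tag{2}$$
*with equality when $p\ge2$.*

*Proof sketch.* Comparison with the clean separator gives the bound. For equality, use the three collinear points and one point off their line. The full proof is in Section A.2.3. ∎

Theorem 4 of [8] is (2) with $(N^s-1)/2$ in place of $m^s$, so it follows. The tightness example there is also planar. The two formulas agree for odd class sizes, but in general tightness requires the rounding. For $N=(4,4)$ and $\alpha=(1,1)$, the unrounded formula gives $5/8$, whereas (2) gives $1/2$.

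## 7 Case Study

**Synthetic data.** Take $N=(75,25)$ and $p=2$. At $\alpha=(0,13)$, the attack of Theorem 1 shows the learner 12 negatives, 75 positives, and 13 negatives, at three points in that order along a line. Either group of negatives could be the forged one, and no linear classification algorithm is resilient.

At $\alpha=(5,10)$, convex losses fail by Proposition 1. The 0-1 loss fails by Proposition 2, although the sufficient conditions of [8] do not hold there. The majority algorithm has $V=22/25$ by Theorem 3.

**Comparison with [8].** The table lists what each proof requires.

| Step | Proof in [8] | Proof here |
|---|---|---|
| Every loss fails on $\bar{\mathcal B}$ | Two types of loss tail, infima over classes of classifiers, limits in the scale of $h$, a point moved arbitrarily far | Three fixed points, no risk computed |
| The majority algorithm fails on $\bar{\mathcal B}$ | Separate argument through the 0-1 attack | Special case of the row above |
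| It is resilient outside $\bar{\mathcal B}$ | Risk perturbation lemma | Same idea: two majorities overlap |
| The bound is tight | Two regimes, each with 16 classifiers on five points | Four points, one dichotomy |

## 8 Conclusions

Maximal resilience follows from two facts: halfspaces are convex, and two strict majorities of a set intersect. The first rules out every algorithm at the threshold, and the second protects the majority algorithm below it.

**Countermeasures.** Theorem 1 also covers algorithms that filter or reweight their data, as long as the final classifier is linear. Passing the threshold requires a change of model, such as trusted examples or assumptions on the clean data.

**Future work.** Theorem 3 gives the exact error of one algorithm. We have not determined the smallest value of $V$ over all algorithms for budgets outside $\bar{\mathcal B}$.

## Appendix A: Proofs

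Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and put
$$u=-e_1,\qquad v=0,\qquad w=e_1.$$
We may exchange the roles of the two classes by negating all labels, all classifiers, and the value of $\operatorname{sign}0$.

### A.1 Lemma

**Lemma 1.** *Every $h\in\mathcal L$ errs on at least one of $(u,+1)$, $(v,-1)$, $(w,+1)$.*

*Proof.* The value $h(v)$ is the average of $h(u)$ and $h(w)$. If these both have sign $+1$, so does $h(v)$. ∎

### A.2 Theorem and Proposition Proofs

#### A.2.1 Theorem 1

By symmetry assume $\alpha^+\ge N^+/2$. Since $\alpha^+$ is an integer, $\alpha^+\ge\lceil N^+/2\rceil$. Define three datasets:

| | positives at $u$ | negatives at $v$ | positives at $w$ |
|---|---|---|---|
| $D_1$ | $N^+$ | $N^-$ | $0$ |
| $D_2$ | $0$ | $N^-$ | $N^+$ |
| $D_\alpha$ | $\lfloor N^+/2\rfloor$ | $N^-$ | $\lceil N^+/2\rceil$ |

Both $D_1$ and $D_2$ are separable, and each becomes $D_\alpha$ after moving at most $\lceil N^+/2\rceil$ positives. By Lemma 1, every $h\in\mathcal L$ loses a class of $D_1$ or of $D_2$. In particular this holds for any output of any algorithm on $D_\alpha$, so $V=1$. ∎

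#### A.2.2 Theorem 2

Let $\alpha\notin\bar{\mathcal B}$, and let $D_\alpha$ be an $\alpha$-attack on a dataset $D$ with separator $h^*$. More than half of each class is untouched, so $h^*\in\mathcal M$ and the algorithm has an output. Any output is correct on more than half of each class of $D_\alpha$, hence on an untouched pair of each class. It therefore loses no class of $D$, and $V<1$.

For $\alpha\in\bar{\mathcal B}$, Theorem 1 shows that neither this algorithm nor any other is resilient. ∎

This completes the proof of the main theorem.

*Remark (the infeasibility convention).* Theorem 2 needs this convention only at exactly one half. If $\alpha^+>N^+/2$, move $\lfloor N^+/2\rfloor+1$ positives of $D_1$ to $w$. Then $\mathcal M$ contains $\langle e_1,x\rangle-\frac12$. Every member of $\mathcal M$ is correct at $v$ and $w$, so it loses $D_1^+$ by Lemma 1. The case $\alpha^->N^-/2$ is symmetric.

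If instead $\max_s\alpha^s/N^s=\frac12$, the overlap argument above still applies to every member of $\mathcal M$. Infeasibility is then the only way to fail, so the statement itself requires the convention.

#### A.2.3 Theorem 3

By symmetry it suffices to treat the positive class. Put $k=\min(\alpha^++\alpha^-,m^+)$.

**(Bounded.)** The clean separator lies in $\mathcal M$ and makes at most $\alpha^++\alpha^-$ errors on $D_\alpha$. By optimality and the majority constraint, any output makes at most $k$ errors on $D_\alpha^+$. Undoing the attack changes at most $\alpha^+$ positive pairs, so it makes at most $\alpha^++k$ errors on $D^+$.

**(Tight.)** Let $p\ge2$, and note that $\alpha^++k\le2m^+<N^+$. Let $D$ have $\alpha^++k$ positives at $u$, the other positives at $e_2$, and all negatives at $v$. It is separated by $\langle e_2-e_1,x\rangle-\frac12$. Form $D_\alpha$ by moving $\alpha^+$ positives from $u$ to $w$, and $\alpha^-$ negatives from $v$ to $u$.

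More than half of the negatives remain at $v$, so every $h\in\mathcal M$ is correct on $(v,-1)$. If $h$ errs on $(u,+1)$, it makes at least $k$ errors. Otherwise it errs on $(u,-1)$ and, by Lemma 1, on $(w,+1)$. It then makes at least $\alpha^-+\alpha^+\ge k$ errors.

The classifier $\hat h(x)=\langle e_1+e_2,x\rangle-\frac12$ errs on $D_\alpha$ only at the $k$ positives left at $u$. It therefore belongs to $\mathcal M$ and is optimal, and $E(\hat h|D^+)=\alpha^++k$. ∎

#### A.2.4 Proposition 1

Let $\alpha\ne(0,0)$, and by symmetry assume $\alpha^+\ge1$. Move one positive of $D_1$ to $(N^+-1)e_1$, so that both classes have mean $0$. By Jensen's inequality, any $h$ with $h(0)=b$ has total loss at least
$$N^+\phi(b)+N^-\phi(-b),$$
which is the loss of the constant classifier $b$.

Since $\phi$ is convex, non-increasing, and non-constant, it is continuous and tends to $\infty$ at $-\infty$. As $\phi\ge0$, the displayed expression tends to $\infty$ with $|b|$, and so attains its minimum. Thus some constant classifier is optimal, and a constant classifier loses a class.

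If $\alpha=(0,0)$, scaling up $h^*$ drives every term of the loss to its infimum $c$. Any minimizer therefore has $\phi(yh(x))=c<1$, and hence $yh(x)>0$, on every pair. ∎

#### A.2.5 Proposition 2

Let $r$ be the right side of (1), and by symmetry assume $r=N^+-\alpha^+$.

Suppose $\alpha^++\alpha^-<r$. Comparison with $h^*$ shows that any minimizer makes fewer than $r$ errors on $D_\alpha$. Each class has at least $r$ untouched pairs, so no class is lost.

Suppose $\alpha^++\alpha^-\ge r$. Starting from $D_1$, move $\alpha^+$ positives to $w$ and $\alpha^-$ negatives to $u$. A classifier that errs on $(u,+1)$ or $(v,-1)$ makes at least $r$ errors. Any other classifier errs on $(u,-1)$ and, by Lemma 1, on $(w,+1)$, so it makes at least $\alpha^-+\alpha^+\ge r$ errors. The classifier $\langle e_1,x\rangle-\frac12$ makes exactly $r$ errors, so it is optimal, and it loses $D_1^+$. ∎
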